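# Changing Demands Square the Logarithm in Modular Safe Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular bandit algorithm takes its safety criterion as an input, so that the criterion can be replaced when demands change. Existing guarantees for general criteria nevertheless keep the criterion fixed. We allow up to $Q$ successive criteria in a trial with $K$ arms and $T$ rounds. Each is an arbitrary functional with an unbiased estimator whose differences are bounded with constant $\gamma$. The criteria may be chosen with knowledge of the true distributions and of past allocations, but blind to the outcomes. We count the rounds in which the chosen arm is more than $\Delta$ below the best arm for the current criterion. For small $\Delta/\gamma$ and large $T$, uniformly in $Q\le T$, the minimax expected count is, up to universal constants,

$$\frac{K\gamma^2}{\Delta^2}\Big(\log T+\log\frac{\gamma}{\Delta}\,\log^2Q\Big).$$

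The classical logarithmic rate therefore survives exactly when $Q\le e^{O(\sqrt{\log T})}$. If every patient may bring a new criterion, the optimal rate is $\log^2T$. One algorithm attains the bound for all $\Delta$ at once, with no assumption on the complexity of the family of criteria. We also find the optimal rate when outcomes are published after a delay.

## 1 Introduction

The multi-armed bandit is the basic model of a trial that learns while it treats. Its central result is that order $\log T$ pulls of each inferior arm are necessary and sufficient over $T$ rounds [Lai and Robbins, 1985].

In a clinical trial, the mean response is often the wrong way to decide which arm is inferior. Aboutalebi, Precup and Schuster [2019] argue that safety is partly subjective. They propose to separate the criterion from the learning algorithm, as one separates software modules, so that the system can follow changing demands. They identify a broad class of criteria and state a logarithmic bound for their algorithm BESA+. That bound concerns one criterion, fixed before the trial begins.

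We ask what happens when demands do change. Each patient may weigh survival against side effects differently, and a committee may revise an endpoint. These choices can react to the trial, because people see which treatments are being given. Even if every outcome is kept confidential, the allocations carry information about the data. Later criteria then depend on the very sample used to evaluate them, and the usual confidence bounds are no longer valid.

Two effects compete. A pull of an arm adds one observation to its record. The timing of that pull, among all the demands for which the arm was passed over, also discloses something about the record. We find the record size at which the first effect overtakes the second. This size, of order $\log^2T$, replaces the $\log T$ of the classical theory.

**Key contributions:** We determine the minimax number of unsafe allocations under changing demands, with the correct dependence on the number of arms, the tolerance, the horizon and the number of demands (Theorems 4.1 and 4.2). The lower bound holds for every policy, even when all criteria are expected utilities. The matching algorithm handles nonlinear criteria, and their order affects only an additive constant. We deduce that the classical worst-case regret $\sqrt{KT}$ is also unattainable (Corollary 4.3). Finally, we give the optimal rate when outcomes become public after a delay (Corollary 4.4).

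## 2 Background and Notation

There are $K$ arms. A pull of arm $a$ gives an independent outcome with unknown law $\phi_a$ on $[0,1]$. We write $\mu(g)=\int g\,d\mu$, and $S(g)$ for the average of $g$ over a sample $S$. The positive and negative parts of $f$ are $f_+$ and $f_-$. Logarithms are natural, and $\sigma(x)=1/(1+e^{-x})$.

Bandits with a fixed risk criterion are well studied. Sani et al. [2012] treat mean-variance. Zimin et al. [2014] and Cassel et al. [2018] treat general criteria. Chang and Tan [2022] and Chang [2026] study the asymptotic optimality of Thompson sampling for continuous risk functionals. BESA+ builds on the sub-sampling rule of Baransi et al. [2014].

The closest model with changing objectives that we know is that of Wu et al. [2021]. There, an adversary chooses linear preferences over finitely many objectives, so a single confidence set covers all preferences. No useful set of this kind exists for the class considered here.

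Reusing a sample for adaptively chosen questions is the subject of adaptive data analysis. Upper bounds come from differential privacy and from description length [Dwork et al., 2015; Blum and Hardt, 2015; Bassily et al., 2016]. Marchant and Rubinstein [2024] give such bounds for growing data, and Gribelyuk et al. [2026] revisit the dependence on accuracy. Lower bounds come from fingerprinting codes [Tardos, 2003; Hardt and Ullman, 2014; Steinke and Ullman, 2015]. The closest to ours are those of Steinke and Ullman [2017] for private selection and Lyu and Talwar [2024] for adaptive queries. Both contain a factor logarithmic in the number of candidates or queries.

These lower bounds concern a fixed sample, and the attacks on data analysis aim to force one wrong answer. A bandit learner can afford wrong answers, can collect data whenever it likes, and gains a new observation each time it selects an arm. Our lower bound has to overcome all three.

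## 3 Measure of regret

We use the criteria of Aboutalebi et al. [2019], and record the sample size at which the estimator is available.

**Definition 3.1 (well-behaved safety value function).** A function $v$ of distributions is well behaved, with order $m$ and constant $\gamma$, if

$$v(\phi)=\mathbb E\,h(X_1,\dots,X_m),\qquad X_1,\dots,X_m\text{ independent with law }\phi,$$

for a measurable kernel $h$ that changes by at most $\gamma/m$ when one argument is changed.

The range of $h$ has length at most $\gamma$. After shifting and scaling, **we assume that $\gamma=1$ and $0\le h\le1$.** For general $\gamma$, replace $\Delta$ by $\Delta/\gamma$ in the bounds on $U_T$ below. By averaging over arguments, a function of order one is also of order $m$.

**Definition 3.2 (blinded environment).** In round $t$, the environment announces the kernel $h_t$ of a well-behaved function $v_t$, called the demand. The learner then selects $a_t$ and observes an outcome from $\phi_{a_t}$.

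The environment is *blinded* if $h_t$ depends only on the laws $\phi_1,\dots,\phi_K$, its own randomness, and $a_1,\dots,a_{t-1}$. It has *at most $Q$ demands* if the kernel changes at most $Q-1$ times, whatever the learner does.

**Definition 3.3 (unsafe allocations).** Let $\Delta_t=\max_av_t(\phi_a)-v_t(\phi_{a_t})$. Round $t$ is *unsafe* at tolerance $\Delta$ if $\Delta_t>\Delta$. Put

$$U_T(\Delta)=\mathbb E\sum_{t=1}^T\mathbf 1\{\Delta_t>\Delta\},\qquad \mathfrak R_T=\mathbb E\sum_{t=1}^T\Delta_t=\int_0^1U_T(\Delta)\,d\Delta .$$

For $Q=1$, $\mathfrak R_T$ is the safety-aware regret of Aboutalebi et al. If in addition $\Delta$ is below the smallest gap, $U_T(\Delta)$ is the expected number of suboptimal pulls. Changing demands can create arbitrarily close ties, which is why a tolerance is needed. The same count underlies lenient regret [Merlis and Mannor, 2021] and uniform-PAC bounds [Dann et al., 2017].

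**Example 1.** Let $u:[0,1]\to[0,1]$ be a patient's utility.

- Its expectation has $m=1$ and $\gamma=1$.
- Its mean minus $\rho$ times its variance has $m=2$ and $\gamma=1+\rho$, for $\rho\ge0$.
- Its conditional value at risk at level $\beta$ is $\int_0^1(1-F(y)/\beta)_+\,dy$, where $F$ is the distribution function of $u(X)$. The empirical version on $m$ points is a kernel with $\gamma=1/\beta$ and bias at most $1/(2\beta\sqrt m)$.

In the last case, take $m\ge4/(\beta\Delta)^2$. A true gap above $\Delta$ then gives a gap above $\Delta/2$ for the kernel. Since our leading term does not depend on $m$, the upper bound covers this criterion too. $\square$

Variety in the demands is harmless by itself. If $v_1,\dots,v_T$ are fixed in advance, the usual upper confidence bound argument gives $U_T(\Delta)=O(K\Delta^{-2}\log T+Km)$, by McDiarmid's inequality and a union bound. Any further cost is caused by demands that react to allocations.

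## 4 Proposed Algorithm

Each arm is represented by a *gate*, which answers questions of the form "is the value of this arm at least $c$?" A gate proposes a noisy answer from a working sample. A separate audit sample overrules the proposal if it is clearly wrong. After each overruling, the gate reweights the working sample.

Checking answers against a holdout comes from Dwork et al. [2015]. Reweighting after errors is in the spirit of Hardt and Rothblum [2010]; we use the gradient update of Zinkevich [2003].

A gate of level $j\ge1$ has parameters

$$r=2^{-j},\quad \delta=\frac{r^2}{64},\quad \Lambda=\log\frac1\delta,\quad M=\Big\lceil\frac{1152\Lambda}{r^2}\Big\rceil,\quad \lambda=\frac2r\log\frac{Q}{r\delta},$$

$$n=n_j=\Big\lceil A\big(4^j(\log T+j\log^2Q)+m\,2^{7j}\big)\Big\rceil, \tag{1}$$

where $A$ is a universal constant fixed in Appendix A. The gate holds three disjoint samples of size $n$ from its arm: a working sample $S=(X_1,\dots,X_n)$, an audit sample $V$, and a spare sample.

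It also keeps a function $w:[0,1]\to[\frac12,2]$, initially equal to $1$. Let $\mu_w$ be the law that picks $X_i$ with probability proportional to $w(X_i)$. Given a kernel $h$, let $\hat v$ be its average over $\lfloor n/m\rfloor$ fixed disjoint blocks of $V$, each of size $m$.

---

**Algorithm 1: a gate.** Input: a kernel $h$, with value function $v$, and a threshold $c$.

1. Propose *yes* with probability $\sigma(\lambda(v(\mu_w)-c))$, and *no* otherwise.
2. If the proposal is yes and $\hat v<c-2r$, set $s=1$. If it is no and $\hat v>c+2r$, set $s=-1$. In all other cases, return the proposal.
3. *(Correction.)* Draw $I$ uniformly from $\{1,\dots,m\}$ and $Z_1,\dots,Z_m$ independently from $\mu_w$. Take unused spare points $Z'_1,\dots,Z'_m$. Define
$$g(x)=s\,m\,\big[h(Z_{<I},x,Z'_{>I})-h(Z_{<I},Z'_I,Z'_{>I})\big]\in[-1,1].$$
Replace $w$ by $w-g/\sqrt M$, clipped pointwise to $[\frac12,2]$.
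4. Return the opposite of the proposal. After its $M$-th correction, the gate *retires*.

---

The outcomes of each arm are divided into consecutive batches of sizes $N_j=24n_j$, $j\ge1$. An arm is at level $j\ge0$ when exactly $j$ of its batches are complete. We then write $r_a=2^{-j}$.

Batch $j$ supplies eight gates of level $j$ and is used for nothing else. These gates serve one after another, each taking over when the previous one retires. An arm has no active gate at level $0$, or once all eight have retired.

---

**Algorithm 2: Audited UCB.** Parameters: $K,T,Q,m$. One may always take $Q=T$.

Each arm has a threshold $c_a$. It is set to $1$ initially, whenever the demand changes, and whenever the level of that arm changes. In round $t$:

1. If $t>1$ and neither the demand nor any level has changed since the last selection, play $a_{t-1}$ and end the round.
2. Choose an arm $a$ that maximizes $c_a+4r_a$.
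3. If $a$ has no active gate, or $c_a=0$, play $a$ and end the round.
4. Submit $(h_t,c_a)$ to its active gate. If the answer is yes, play $a$. Otherwise lower $c_a$ by $r_a$ and go to step 2.

---

The following heuristic explains the size of $n$. To single out one favorable demand among $Q$, the log-odds of a pull must change by about $\log Q$ across a gap of $\Delta$. The slope is thus $\lambda\approx\Delta^{-1}\log Q$. For an observer, each pull moves the density of the learner's sample at an outcome by about $\pm\lambda$, while the new observation raises it by $1$. A random walk with these steps, started at $n$, reaches zero with probability $e^{-\Theta(n/\lambda^2)}$. The outcomes at which this happens must have total probability $O(\Delta)$. This suggests $n\approx\lambda^2\log(1/\Delta)$.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. In every blinded environment with at most $Q\le T$ demands of order $m$, Audited UCB satisfies, for every $\Delta\in(0,1]$,*

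$$U_T(\Delta)\le CK\left(\frac{\log T+\log(e/\Delta)\log^2Q}{\Delta^2}+\frac m{\Delta^7}\right).$$

The proof is in Appendix A. The audit sample acts only through rare overrulings, so it stays accurate and makes every answer reliable. The working sample is used in a stable way, which makes retirement unlikely.

**Theorem 4.2.** *There is a universal constant $c>0$ with the following property. Let $K\ge2$, $0<\Delta\le2^{-10}$, $T\ge T_0(K,\Delta)$ and $1\le Q\le T$. For every policy, even one that knows $T$, $Q$ and $\Delta$, some blinded environment with at most $Q$ demands of order one gives*

$$U_T(\Delta)\ge cK\,\frac{\log T+\log(1/\Delta)\log^2Q}{\Delta^2}.$$

The proof is in Appendix B. The environment keeps weights on the possible outcomes. Unless the learner makes unsafe pulls, each pull removes on average twice as much weight from its sample as the new observation adds.

For $T\ge T_0(K,m,\Delta)$, the two bounds match up to a universal factor, uniformly in $Q$. In particular, for fixed $K$, $m$ and $\Delta\le2^{-10}$, the rate $O(\log T)$ is achievable if and only if $\log Q=O(\sqrt{\log T})$.

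The next two consequences are proved in Appendix C. Their constants $C',c'$ are universal.

**Corollary 4.3 (safety-aware regret).**

*(i) In the setting of Theorem 4.1, suppose that in every round each suboptimal arm has gap at least $\Delta$. Then Audited UCB has*

$$\mathfrak R_T\le C'K\Big(\frac{\log T+\log(e/\Delta)\log^2Q}{\Delta}+\frac m{\Delta^6}\Big).$$

*(ii) Let $K\ge2$ and let $T/K$ exceed a universal constant. Every policy has $\mathfrak R_T\ge c'\sqrt{KT\log(T/K)}$ in some blinded environment with demands of order one.*

For the fixed mean criterion, the minimax regret is $\Theta(\sqrt{KT})$ [Audibert and Bubeck, 2009].

**Corollary 4.4 (delayed publication).** *Suppose the demand may change in every round, and $h_t$ may also depend on the outcomes of rounds up to $t-D$. For $K\ge2$, $\Delta\le2^{-10}$ and $D_0(K,m,\Delta)\le D\le T$, the minimax value of $U_T(\Delta)$ is, up to universal constants,*

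$$\frac TD\cdot\frac{K\log(1/\Delta)\log^2D}{\Delta^2}.$$

Blinding is therefore necessary: with a bounded delay, a constant fraction of allocations is unsafe.

## 5 Conclusion and future work

A modular bandit algorithm can follow arbitrary well-behaved demands while it learns, provided that outcomes stay confidential. Up to $e^{O(\sqrt{\log T})}$ revisions leave the logarithmic rate intact. Unlimited revision changes it to $\log^2T$.

Our constants are large, and we have not optimized the additive term or the running time. The bounds match for fixed $\Delta$ and large $T$; we do not prove an upper bound matching Corollary 4.3(ii). The lower bound uses very irregular utilities. It would be useful to know how rich a family of criteria must be for the second logarithm to appear, and to find the exact leading constant.

## References

- H. Aboutalebi, D. Precup and T. Schuster. Learning modular safe policies in the bandit setting with application to adaptive clinical trials. arXiv:1903.01026, 2019.
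- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- A. Baransi, O.-A. Maillard and S. Mannor. Sub-sampling for multi-armed bandits. ECML PKDD, 2014.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
- A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.
- A. Cassel, S. Mannor and A. Zeevi. A general framework for bandit problems beyond cumulative objectives. arXiv:1806.01380, 2018.
- J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.
- J. Q. L. Chang and V. Y. F. Tan. A unifying theory of Thompson sampling for continuous risk-averse bandits. AAAI, 2022.
- E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.
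- C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret. NeurIPS, 2017.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
- H. Kaplan, Y. Mansour and U. Stemmer. The sparse vector technique, revisited. COLT, 2021.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
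- X. Lyu and K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.
- N. Marchant and B. Rubinstein. Adaptive data analysis for growing data. Preprint, 2024.
- N. Merlis and S. Mannor. Lenient regret for multi-armed bandits. AAAI, 2021.
- A. Sani, A. Lazaric and R. Munos. Risk-aversion in multi-armed bandits. NeurIPS, 2012.
- T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
- T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
- G. Tardos. Optimal probabilistic fingerprint codes. STOC, 2003.
- J. Wu, V. Braverman and L. Yang. Accommodating picky customers: regret bound and exploration complexity for multi-objective reinforcement learning. NeurIPS, 2021.
- A. Zimin, R. Ibsen-Jensen and K. Chatterjee. Generalized risk-aversion in stochastic multi-armed bandits. arXiv:1405.0833, 2014.
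- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A: Proof of Theorem 4.1

Draw the outcome sequence of every arm in advance. Fix a gate of level $j$, for an arm with law $\phi$. Its *external randomness* consists of all outcomes outside its three samples, the coins of the other gates, and the randomness of the environment.

In A.1–A.3 we condition on the external randomness. The gate's samples remain independent with law $\phi$. Since the environment is blinded, each question to the gate is now a fixed function of the gate's earlier answers.

Choose $A$ in (1) so large that

$$2(Q/r+1)^{M+1}e^{-nr^2/4}\le\delta T^{-3},\qquad n\ge\frac{12mM}\delta,\qquad n\ge2\cdot10^6\Lambda\lambda^2. \tag{2}$$

A universal $A$ suffices. Indeed, $\Lambda=O(j)$, $M=O(j4^j)$ and $\lambda=O(2^j(j+\log Q))$. The three conditions therefore require $n$ of order, respectively,

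$$4^j\big(\log T+j4^j(j+\log Q)\big),\qquad mj2^{4j},\qquad j4^j(j^2+\log^2Q).$$

Each is covered by (1), using $4^j\log Q\le\log^2Q+2^{4j}$ for the first.

Two bounds hold on every run.

- **The gate receives at most $Q/r$ questions.** After a yes, its arm is played until the demand changes or the arm moves to a new level. Hence each of the thresholds $1,1-r,\dots,r$ is asked at most once per demand.
- **The gate proposes yes at most $B=3100n$ times.** At most $M\le n$ such proposals are overruled. Each of the others causes a pull, and there are at most $N_{j+1}\le24\cdot128\,n$ pulls at level $j$.

### A.1 Accuracy of the answers

**Lemma A.1.** *With probability at least $1-\delta T^{-3}$, every question to the gate satisfies $|\hat v-v(\phi)|\le r/2$. On this event, a returned yes implies $v(\phi)\ge c-3r$, and a returned no implies $v(\phi)\le c+3r$.*

*Proof.* Condition also on $S$, the spare sample and the gate's coins. The run depends on $V$ only through the set of positions at which proposals are overruled. There are at most $(Q/r+1)^M$ such sets, and each determines at most $Q/r$ questions. All kernels asked therefore belong to a list of size at most $(Q/r+1)^{M+1}$ that does not depend on $V$.

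For a fixed kernel, $\hat v$ is unbiased. It depends on $n'=m\lfloor n/m\rfloor\ge n/2$ points, and each changes it by at most $1/n'$. By Lemma D.1, it errs by more than $r/2$ with probability at most $2e^{-nr^2/4}$. A union bound and (2) give the first claim.

By steps 2 and 4 of Algorithm 1, a returned yes always has $\hat v\ge c-2r$, and a returned no always has $\hat v\le c+2r$. The second claim follows. $\square$

### A.2 Stability of the working sample

Let $g_u$ be the function built at the $u$-th correction, and let $w_u$ be the weight function just before it. Define

$$f=\frac1M\sum_{u=1}^Mg_u\quad\text{if the gate retires},\qquad f=0\quad\text{otherwise}.$$

Put $Y=S(\tfrac12f_+-2f_-)-\phi(f)$.

**Lemma A.2.** $\mathbb E\,Y\le3\delta$.

*Proof.* Fix the audit and spare samples. Let $S$ and $S'$ be working samples that differ only at index $i$.

For any $w$, a single index has probability at most $4/n$ under $\mu_w$. The two versions of $\mu_w$ have the same conditional law given that the index is not $i$. Their total variation distance is therefore at most $4/n$. Coupling the $m$ arguments of $h$ one by one shows that the two values of $v(\mu_w)$ differ by at most $4/n$.

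Consider a modified gate whose draws from $\mu_w$ in step 3 are conditioned to avoid index $i$. There are at most $mM$ draws. On either sample, the real and modified runs can thus be coupled to agree except with probability $4mM/n\le\delta/3$.

Now compare the modified runs on $S$ and $S'$. Given the same history of proposals and draws, they have the same $w$ and the same next question. Their draws in step 3 have the same law, and the log-odds of their proposals differ by at most $\varepsilon=4\lambda/n$. By (2), $32\Lambda B\varepsilon^2\le1$ and $1\le\Lambda\le B/2$. Lemma D.2 therefore applies, with $e^{-\Lambda}=\delta$.

Returning to the real runs adds at most $\delta/3+2\delta/3$. Write $f$ and $f'$ for the functions they produce. Integrating the resulting bound on tail probabilities gives, for every $x$,

$$\mathbb Ef_+(x)\le2\,\mathbb Ef'_+(x)+2\delta,\qquad \mathbb Ef'_-(x)\le2\,\mathbb Ef_-(x)+2\delta.$$

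Let $S'$ be obtained from $S$ by replacing $X_i$ with an independent copy. Take $x=X_i$ and average over all samples. The function $f'$ has the same law as $f$ and is independent of $X_i$, so $\mathbb Ef'_\pm(X_i)=\mathbb E\phi(f_\pm)$. Hence

$$\mathbb E\big[\tfrac12f_+(X_i)-2f_-(X_i)\big]\le\mathbb E\phi(f)+3\delta.$$

Averaging over $i$ completes the proof. $\square$

### A.3 Probability that a gate retires

**Lemma A.3.** *The gate retires with probability at most $r$.*

*Proof.* Consider the $u$-th correction, with sign $s_u$, kernel $h$, value function $v$, and $\mu=\mu_{w_u}$. Let $\mathbb E_u$ denote expectation given $S$, $V$ and the run up to step 3 of this correction. The spare points about to be used are independent of this information.

Put $H_i=(\mu^{\otimes i}\otimes\phi^{\otimes(m-i)})(h)$. The definition of $g_u$ gives

$$\mathbb E_u\,\mu(g_u)=s_u\sum_{i=1}^m(H_i-H_{i-1})=s_u\big(v(\mu)-v(\phi)\big),\qquad \mathbb E_u\,\phi(g_u)=0.$$

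Let $G_u=S(w_ug_u)-\phi(g_u)\in[-3,3]$, with $G_u=0$ if there is no $u$-th correction. Since $S(w_ug_u)=S(w_u)\mu(g_u)$, at each correction we have

$$\mathbb E_uG_u=S(w_u)\,s_u\big(v(\mu)-v(\phi)\big). \tag{3}$$

Call the run *good* if the following three statements hold.

1. The event of Lemma A.1 occurs.
2. Every proposed yes has $v(\mu_w)\ge c-r/2$, and every proposed no has $v(\mu_w)\le c+r/2$.
3. $\sum_{u\le M}(G_u-\mathbb E_uG_u)\ge-Mr/8$.

The first fails with probability at most $\delta$. The second fails with probability at most $(Q/r)e^{-\lambda r/2}=\delta$. By Lemma D.1, the third fails with probability at most $e^{-Mr^2/1152}\le\delta$.

Suppose the run is good and the gate retires. A correction with $s_u=1$ has $v(\mu)\ge c-r/2$ and $v(\phi)\le c-3r/2$. The case $s_u=-1$ is symmetric. As $S(w_u)\ge\frac12$, equation (3) gives $\mathbb E_uG_u\ge r/2$. Therefore

$$\frac1M\sum_{u=1}^MS(w_ug_u)-\phi(f)\ge\frac{3r}8. \tag{4}$$

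Let $w^*=\frac12$ where $f\ge0$ and $w^*=2$ elsewhere, so that $w^*f=\frac12f_+-2f_-$. Put $\eta=1/\sqrt M$. Clipping does not increase the distance to $w^*$, so pointwise

$$(w_{u+1}-w^*)^2\le(w_u-w^*)^2-2\eta g_u(w_u-w^*)+\eta^2.$$

Summing, and using $|w_1-w^*|\le1$, we obtain

$$\frac1M\sum_{u=1}^Mw_ug_u\le w^*f+\frac1{\sqrt M}\le w^*f+\frac r8.$$

With (4), this shows that $Y\ge r/4$.

We always have $Y\ge-3$, and $Y=0$ if the gate does not retire. Lemma A.2 now gives

$$3\delta\ge\frac r4\,\mathbb P(\text{good and retires})-9\delta.$$

The probability of retirement is thus at most $48\delta/r+3\delta\le r$. $\square$

### A.4 Final bound

A gate is not consulted before its predecessors have retired. Whether they do so is therefore determined by its external randomness. Applying Lemma A.3 eight times, all level-$j$ gates of a given arm retire with probability at most $2^{-8j}$.

At most $T$ gates per arm can be reached within $T$ rounds. The event of Lemma A.1 thus holds for all gates except with probability $KT^{-2}$. The exception contributes at most $K$ to $U_T(\Delta)$.

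Suppose that this event holds for all gates. Then at all times, for every arm $a'$,

$$v_t(\phi_{a'})\le c_{a'}+4r_{a'}.$$

This is clear when $c_{a'}=1$. Otherwise a gate has answered no at threshold $c_{a'}+r_{a'}$ for the current demand, and Lemma A.1 applies.

If $a$ is selected after a yes, or with $c_a=0$, then $v_t(\phi_a)\ge c_a-3r_a$. Since $a$ maximizes the index, $\Delta_t\le7r_a$. The bound persists while step 1 of Algorithm 2 repeats the selection, and it is trivial at level $0$. So every pull at level $j$ has $\Delta_t\le7\cdot2^{-j}$, unless all eight gates of that arm and level have retired.

Let $J=\lceil\log_2(7/\Delta)\rceil$. Each arm is pulled at most $N_{j+1}$ times at level $j$. Consequently

$$U_T(\Delta)\le K\Big(1+\sum_{j=1}^JN_j+\sum_{j\ge J}2^{-8j}N_{j+1}\Big).$$

By (1), the first sum is $O\big(4^J(\log T+J\log^2Q)+m2^{7J}\big)$. The second is $O(\log T+\log^2Q+m)$. Since $2^J\le14/\Delta$, the theorem follows. $\square$

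## Appendix B: Proof of Theorem 4.2

The main step is the following finite-horizon bound.

**Proposition B.1.** *Let $K\ge2$, $0<\Delta\le2^{-10}$ and $b\ge1$. Let $N\ge1$ be an integer with $(K-1)N\le Q\le T$. Put*

$$k=\Big\lfloor\frac{b^2\log(1/(32\Delta))}{2048\,\Delta^2}\Big\rfloor\ \ge\ \frac{b^2\log(1/\Delta)}{8192\,\Delta^2}.$$

*For every policy, the supremum of $U_T(\Delta)$ over blinded environments with at most $Q$ demands of order one is at least*

$$\frac{K-1}8\min\big\{k,\lfloor Ne^{-b}/2\rfloor\big\}.$$

We prove it in B.1–B.4. The one-time pads below follow Hardt and Ullman [2014] and Steinke and Ullman [2015]. Differentiating an acceptance probability to obtain a score is the standard fingerprinting device.

### B.1 The environment

Set

$$\theta_0=8\Delta,\qquad H=\frac1{16\Delta},\qquad\lambda=\frac b{16\Delta},\qquad\kappa=\frac2\lambda.$$

Then $\theta_0H=\frac12$, $2\lambda\theta_0=b$, $\kappa\le\frac1{32}$ and $2\kappa^2k\le\log(H/2)$.

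Let $L$ be a large integer. For every arm $a$ and *item* $i\le L$, draw an independent uniform pad $z^{a,i}\in\{-1,1\}^T$. The law $\phi_a$ is uniform on the $L$ triples $(a,i,z^{a,i})$. We identify the finite set of all possible triples with a subset of $[0,1]$, and set all kernels to zero outside it. A lower bound on average over the pads implies the same bound for some fixed pads.

There is one phase of $N$ rounds for each arm $a=2,\dots,K$. After the last phase the demand stays fixed, so there are at most $Q$ demands.

At the start of phase $a$, every item receives weight $\pi_i=1$. A round of the phase is *live* if $a$ has been pulled fewer than $k$ times earlier in the phase. In each round $t$ of the phase, the environment acts as follows.

1. It draws an independent $\theta_t\in[-\theta_0,\theta_0]$. This law has mass $\frac12$ at $-\theta_0$, mass $\frac12e^{-b}$ at $\theta_0$, and density $\rho(\theta)=\frac\lambda2e^{-\lambda(\theta+\theta_0)}$ in between.
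2. It draws independent labels $y_i\in\{-1,1\}$ with means $\theta_t\pi_i$, and sets $e_i=y_iz^{a,i}_t$.
3. It announces
$$h_t(a',i,z)=\begin{cases}1/2&\text{if }a'=1,\\(1+e_iz_t)/2&\text{if }a'=a,\\0&\text{otherwise.}\end{cases}$$
4. If the round is live, $a_t=a$ and $|\theta_t|<\theta_0$, it updates every weight by
$$\pi_i\leftarrow\pi_i(1-\kappa\psi_i),\qquad\psi_i=\frac{y_i}{1+\theta_t\pi_iy_i}.$$
It then sets to zero any weight that exceeds $H$.

Since $|\theta_t\pi_i|\le\frac12$, we have $|\psi_i|\le2$, and the weights stay in $[0,H]$. The environment never looks at an outcome, so it is blinded.

In phase $a$, arm $1$ has value $\frac12$. Arm $a$ has value $\frac12+\frac1{2L}\sum_iy_i$. All other arms have value $0$, and pulling one of them is unsafe.

### B.2 Size of the gaps

Generate the labels from independent uniform variables, one for each item and round. Fix a sequence of actions and the values of all $\theta_t$. Within a phase, the trajectories of the items are then independent and identically distributed. At an update, given the current weight,

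$$\mathbb E\psi_i=0,\qquad\mathbb E\psi_i^2=\frac1{1-\theta_t^2\pi_i^2}\le2.$$

Let $\tilde\pi_i$ be the weight frozen at its first value above $H$, instead of being set to zero. It is a martingale with mean $1$, and it is updated at most $k$ times. Thus $\mathbb E\tilde\pi_i^2\le e^{2\kappa^2k}\le H/2$. At every time,

$$1\ge\mathbb E\pi_i=1-\mathbb E\big[\tilde\pi_i\mathbf 1\{\tilde\pi_i>H\}\big]\ge1-\frac{\mathbb E\tilde\pi_i^2}H\ge\frac12. \tag{5}$$

Also $\mathbb Ey_i=\theta_t\,\mathbb E\pi_i$.

Let $\xi$ be the largest deviation of $L^{-1}\sum_i\pi_i$ or $L^{-1}\sum_iy_i$ from these means, over all times and all $K^T$ action sequences. Each average has variance at most $H^2/L$, and the number of averages does not depend on $L$. Hence $\mathbb E\xi\to0$ as $L\to\infty$.

Because $\xi$ covers every action sequence, it covers the one actually played. By (5), the average weight is always at most $1+\xi$. Moreover, on the event $\xi<\Delta$:

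- if $\theta_t=-\theta_0$, arm $a$ has value at most $\frac12-2\Delta+\xi/2$, so pulling it is unsafe;
- if $\theta_t=\theta_0$, it has value at least $\frac12+2\Delta-\xi/2$, so not pulling it is unsafe.

### B.3 Weight of the learner's sample

Fix phase $a$. Let $O_t$ be the set of items of arm $a$ observed before round $t$. Using the weights at the start of that round, put

$$W_t=\sum_{i\in O_t}\pi_i\ge0.$$

Let $\mathcal H_t$ consist of the learner's random seed, its observations before round $t$, and all parameters, labels and pad bits belonging to earlier rounds. Condition on $\mathcal H_t$, and suppose that round $t$ is live.

For $i\notin O_t$, the bits $z_t^{a,i}$ are still independent and uniform. The corresponding $e_i$ are therefore independent of $\theta_t$ and of all current labels. Given $\theta_t$ and these labels, the probability of pulling $a$ is thus a function $\Gamma$ of $(y_i)_{i\in O_t}$ alone. Given only $\theta_t=\theta$, it equals

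$$p(\theta)=\sum_{y\in\{-1,1\}^{O_t}}\Gamma(y)\prod_{i\in O_t}\frac{1+\theta\pi_iy_i}2.$$

Differentiating this polynomial gives

$$p'(\theta)=\mathbb E\Big[\mathbf 1\{a_t=a\}\sum_{i\in O_t}\pi_i\psi_i\ \Big|\ \mathcal H_t,\ \theta_t=\theta\Big]. \tag{6}$$

Write $P_t=\mathbb P(a_t=a\mid\mathcal H_t)$ and $P_t^-=\mathbb P(a_t=a,\ \theta_t=-\theta_0\mid\mathcal H_t)$. Since $\rho'=-\lambda\rho$, integration by parts yields

$$\int_{-\theta_0}^{\theta_0}\rho\,p'=\lambda\Big(\frac{e^{-b}}2p(\theta_0)+\int_{-\theta_0}^{\theta_0}\rho\,p-\frac12p(-\theta_0)\Big)=\lambda(P_t-2P_t^-). \tag{7}$$

By (6) and (7), the multiplicative update changes the total weight of $O_t$ by $-\kappa\lambda(P_t-2P_t^-)$ in expectation. Setting weights to zero can only lower it further.

A pull also reveals an independent uniform item. Its expected contribution is at most the average weight after the update, which is at most $1+\xi$. As $\kappa\lambda=2$, we conclude that

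$$\mathbb E[W_{t+1}-W_t\mid\mathcal H_t]\le-P_t+4P_t^-+\mathbb E[\xi\mid\mathcal H_t]. \tag{8}$$

### B.4 Number of unsafe allocations

Define the following counts for phase $a$.

- $E_a$ is the number of pulls of $a$ before the phase.
- $n_a$ is the number of pulls of $a$ in live rounds.
- $n_a^-$ is the number of those pulls with $\theta_t=-\theta_0$.
- $d_a$ is the number of live rounds with $\theta_t=\theta_0$ and $a_t\ne a$.

At the start of the phase, $W_t\le E_a$. Summing (8) over live rounds and using $W\ge0$ gives

$$\mathbb En_a\le\mathbb EE_a+4\,\mathbb En_a^-+T\,\mathbb E\xi. \tag{9}$$

Let $R_a$ count the rounds of the phase with $\theta_t=\theta_0$. Either $n_a=k$, or all rounds are live and $n_a+d_a\ge R_a$. So $n_a+d_a\ge\min\{k,R_a\}$.

The variable $R_a$ is binomial with mean $Ne^{-b}/2$. A binomial variable is at least the integer part of its mean with probability at least $\frac12$. With (9), this gives

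$$\tfrac12\min\big\{k,\lfloor Ne^{-b}/2\rfloor\big\}\le\mathbb E\big[E_a+4n_a^-+d_a\big]+T\,\mathbb E\xi.$$

Sum over $a=2,\dots,K$. Each round receives total coefficient at most $4$ on the right: it is counted either in one $n_a^-$ only, or in at most one $E_a$ and one $d_{a'}$. By B.1 and B.2, every counted round is unsafe when $\xi<\Delta$. Therefore

$$\frac{K-1}2\min\big\{k,\lfloor Ne^{-b}/2\rfloor\big\}\le4U_T(\Delta)+4T\,\mathbb P(\xi\ge\Delta)+KT\,\mathbb E\xi.$$

The last two terms vanish as $L\to\infty$. This proves Proposition B.1. $\square$

### B.5 Final bound

Take $N=\lfloor Q/(K-1)\rfloor$ and $b=\frac12\log Q$. For $Q\ge Q_0(K,\Delta)$ we have $b\ge1$ and $\lfloor Ne^{-b}/2\rfloor\ge k$, because $\sqrt Q$ grows faster than $\log^2Q$. Proposition B.1 then provides an environment with

$$U_T(\Delta)\ge c_1K\Delta^{-2}\log(1/\Delta)\log^2Q, \tag{10}$$

where $c_1>0$ is universal.

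The term $\log T$ follows from the classical change of measure. Use the fixed mean criterion and Bernoulli arms. In instance $0$, arm $1$ has mean $\frac12$ and the others have mean $\frac12-2\Delta$. In instance $a\ge2$, the mean of arm $a$ is raised to $\frac12+2\Delta$. The divergence between its two laws is at most $65\Delta^2$. Let $T_a$ be the number of pulls of arm $a$.

Suppose $U_T(\Delta)\le\sqrt T$ in all these instances. By Markov's inequality and Lemma D.3,

$$\frac4{\sqrt T}\ge\mathbb P_0(T_1<T/2)+\mathbb P_a(T_1\ge T/2)\ge\tfrac12e^{-65\Delta^2\,\mathbb E_0T_a}.$$

In instance $0$, this gives $U_T(\Delta)\ge(K-1)\log(\sqrt T/8)/(65\Delta^2)$. Whether or not the supposition holds, for $T\ge T_0(K,\Delta)$ some instance therefore has

$$U_T(\Delta)\ge c_2K\Delta^{-2}\log T, \tag{11}$$

where $c_2>0$ is universal.

If $Q\ge Q_0$, take the larger of (10) and (11). If $Q<Q_0$, then (11) suffices once $\log T_0\ge\log(1/\Delta)\log^2Q_0$. $\square$

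## Appendix C: Proofs of the corollaries

*Proof of Corollary 4.3.* (i) The function $U_T$ is constant on $(0,\Delta)$. Hence $\mathfrak R_T=\Delta\,U_T(\Delta/2)+\int_\Delta^1U_T(x)\,dx$. Substituting Theorem 4.1 gives the claim.

(ii) Apply Proposition B.1 with $Q=T$, $N=\lfloor T/(K-1)\rfloor$, $b=1$ and $\Delta=\sqrt{(\log N)/N}$. For large $N$, we have $\Delta\le2^{-10}$ and $\log(1/\Delta)\ge\frac14\log N$. Both terms of the minimum are then at least a constant multiple of $N$. So some environment has $U_T(\Delta)=\Omega(T)$, and $\mathfrak R_T\ge\Delta\,U_T(\Delta)$. $\square$

*Proof of Corollary 4.4.* For the upper bound, restart Audited UCB every $D$ rounds, with $D$ in place of $T$ and $Q$, and discard the old data. During a block, the environment sees no outcome from that block. Conditionally on the past it is blinded, so Theorem 4.1 applies to each of the $\lceil T/D\rceil$ blocks.

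For the lower bound, Theorem 4.2 suffices if $D>T/2$. Otherwise use the laws of B.1 and $\lfloor T/(2D)\rfloor$ cycles of length $2D$. The second half of each cycle contains the $K-1$ phases, with $N=\lfloor D/(K-1)\rfloor$ and $b=\frac12\log D$. In all other rounds, arm $1$ has value $\frac12$ and the other arms have value $0$.

We make one change. At the start of a phase, items observed before the current cycle receive weight $0$ instead of $1$. The environment knows these items by then.

The initial $W_t$ is now at most the number of pulls of $a$ made in this cycle before its phase. All these pulls are unsafe, and we take their number as $E_a$. The change affects at most $T$ items, so it moves the averages in B.2 by at most $2TH/L$, which we add to $\xi$.

Sections B.3 and B.4 now apply to each cycle. As $L\to\infty$, each cycle contributes at least $(K-1)k/8$ unsafe rounds in expectation, provided $D\ge D_0$. Summing over the cycles gives the result. $\square$

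## Appendix D: Tools

**Lemma D.1 (McDiarmid; Azuma–Hoeffding).** *Suppose a function of $n$ independent variables changes by at most $d$ when one variable is changed. Then it exceeds its mean by $x$ with probability at most $\exp(-2x^2/(nd^2))$. The same bound holds for a sum of $n$ martingale differences, each conditionally confined to an interval of length $d$. Both bounds also hold for the lower tail.*

The next lemma says that a sequence of noisy tests pays only for its positive answers. This principle is known from the sparse vector technique [Kaplan et al., 2021; Cohen and Lyu, 2023]. We prove the form that we use.

**Lemma D.2.** *Let $\mathbb P$ and $\mathbb P'$ be the laws of two processes of bounded length. Suppose that, after any common history, the next step is of one of two kinds:*

- *it has the same law in both processes; or*
- *it is a coin that shows yes with probabilities $\sigma(x)$ and $\sigma(x')$, where $|x-x'|\le\varepsilon$.*

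*Suppose at most $B$ coins show yes on any path, $1\le\Lambda\le B/2$, and $32\Lambda B\varepsilon^2\le1$. Then $\mathbb P(E)\le2\,\mathbb P'(E)+e^{-\Lambda}$ for every event $E$.*

*Proof.* Put $\zeta=2\Lambda$ and $u=\zeta\varepsilon$. The assumptions give $u\le\frac14$.

Consider one coin $\chi\in\{0,1\}$, with $1$ meaning yes. Let $p=\sigma(x)$ and $d=x-x'$. Its log-likelihood ratio is $\ell=d\chi+\log(1-p+pe^{-d})$. With $y=\zeta d\in[-u,u]$,

$$\mathbb E\,e^{\zeta\ell-3u^2\chi}=\big(1-p+pe^{y-3u^2}\big)\big(1-p+pe^{-d}\big)^\zeta\le\exp\Big(p\big[e^{y-3u^2}-1-\zeta(1-e^{-d})\big]\Big).$$

We use $e^z\le1+z+z^2$ for $|z|\le1$. It gives $\zeta(1-e^{-d})\ge y-u^2$. Since $1+y-u^2\ge\frac{11}{16}$, it also gives

$$e^y\le1+y+u^2\le(1+y-u^2)(1+3u^2)\le(1+y-u^2)e^{3u^2}.$$

The square bracket is therefore nonpositive.

It follows that $\exp(\zeta\mathcal L-3u^2\#\{\text{yes}\})$ is a supermartingale under $\mathbb P$, where $\mathcal L$ is the accumulated log-likelihood ratio. By Markov's inequality, at the end of the process,

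$$\mathbb P(\mathcal L>\log2)\le\exp\big(12\Lambda^2\varepsilon^2B-2\Lambda\log2\big)\le\exp\big(\tfrac38\Lambda-2\Lambda\log2\big)\le e^{-\Lambda}.$$

Finally, $\mathbb P(E\cap\{\mathcal L\le\log2\})\le2\,\mathbb P'(E)$. $\square$

**Lemma D.3 (Bretagnolle–Huber inequality for bandits; Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).** *Run one policy on two instances that differ only in arm $a$, with laws $\phi_a$ and $\phi'_a$. Let $T_a$ be the number of pulls of that arm. For every event $E$,*

$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp\big(-\mathbb E[T_a]\,\mathrm{KL}(\phi_a,\phi'_a)\big).$$
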